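# The complexity of deciding whether a continuous partial null space basis exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A(x)$ be an $n\times t$ matrix of full rank that varies continuously with $x$. We ask how hard it is to decide whether the null space of $A(x)^T$ contains $s$ independent vectors that also vary continuously. We answer this for every $n$, $t$ and $s$, when $A$ is piecewise linear on a sufficiently fine finite complex whose dimension is bounded by a fixed $d\ge n(n-1)/2$.

Apart from the classical sizes for which the vectors always exist, the answer is governed by $r=n-t-s$. The problem is solvable in polynomial time if $r\le1$, and is NP-complete if $r\ge3$ is odd. If $r\ge2$ is even, it is at least as hard as Hilbert's tenth problem over the rationals, and so is undecidable by the recent negative solution of that problem. There are two kinds of exception. The problem for one vector in a four dimensional null space is polynomial, and the sizes $(n,t,s)=(7,1,2)$ and $(8,2,2)$ are NP-complete.

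## 1. Introduction.

Reduced Hessian methods for constrained optimization work with a basis for the null space of $A(x)^T$, where the columns of $A(x)$ are the constraint gradients. Coleman and Sorensen (1984) observed that the standard ways of computing this basis are discontinuous. Byrd and Schnabel (1986) then separated two questions. The first is whether a basis, or $s$ columns of one, can be a continuous function of the matrix. Theorems of Eckmann, Adams and Whitehead list the sizes for which it can. The second, which is the one that arises for a particular optimization problem, is the following.

> **Question.** Given a continuous full rank matrix function $A(x)$ on a given domain, are there $s$ continuous, everywhere independent solutions of $A(x)^Tz(x)=0$?

Byrd and Schnabel pose this for a full basis and show that the answer is sometimes yes and sometimes no. They give no way of telling which. This paper determines, for every $(n,t,s)$, whether a test exists and how expensive it is. The outcome is not monotone in $s$. For $5\times2$ matrices, the existence of two or three continuous null vectors can be tested in polynomial time, while the existence of one is undecidable.

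The closest earlier work is in computational homotopy theory. Čadek, Krčál and Vokřínek (2017) solve lifting problems in polynomial time in the stable range, which here means domains of dimension less than $2r$. Beyond that range, Filakovský and Vokřínek (2020) decide whether two maps are homotopic, and Vokřínek (2017) and Manin (2023) decide extension problems for odd spheres and rational H-spaces. Decidability in our tractable cases is within reach of these methods. Our contribution there is membership in P or NP.

On the negative side, Čadek, Krčál, Matoušek, Vokřínek and Wagner (2014) encode Diophantine equations by Whitehead products, a device that we borrow. They obtain constant terms by prescribing the unknown map on part of the domain. Manin and Weinberger (2024) find a distinction between even and odd codimension for immersions, and obtain constant terms from Pontryagin classes. Neither source of constants is available here. Nothing is prescribed, and a bundle of null spaces is stably trivial, so its Pontryagin and Stiefel–Whitney classes vanish.

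Section 2 states the classification. Section 3 proves a rigidity theorem for frames, which supplies the missing constant and accounts for the exceptional sizes. Section 4 proves the hardness results, including a version for gradients of polynomial constraints. Section 5 gives the algorithms.

## 2. The classification.

Throughout, $t\ge1$, $s\ge1$, and
$$m=n-t,\qquad k=t+s,\qquad r=n-k\ge0 .$$
For $n=(2a+1)2^b16^c$ with $0\le b\le3$, put $\rho(n)=2^b+8c$. We write $\sigma_t$ for the smallest singular value.

**Theorem 2.1** (Eckmann (1943), Adams (1962), Whitehead (1963)). *There are $s$ independent null vectors of $A^T$ depending continuously on the full rank matrix $A\in R^{n\times t}$ if and only if*
$$m=1,\quad\text{or}\quad t=1\text{ and }s<\rho(n),\quad\text{or}\quad (n,t,s)\in\{(7,2,1),(8,3,1)\}. \tag{2.1}$$

We make the Question precise as follows.

**Problem NULL$(n,t,s,d)$.** The input is a finite simplicial complex $X$ of dimension at most $d$, with a full rank rational $n\times t$ matrix $A_v$ at each vertex. We require $\|A_v-A_w\|\le\sigma_t(A_v)/2$ whenever $v$ and $w$ are adjacent. Let $A(x)$ be the piecewise linear interpolant. Decide whether there is a continuous $Z:X\to R^{n\times s}$, everywhere of rank $s$, with $A(x)^TZ(x)=0$.

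The inequality guarantees that $A(x)$ has full rank. Every continuous full rank function on a finite complex is homotopic, through such functions, to an input on some subdivision.

**Theorem 2.2.** *Fix $n,t,s$ not satisfying (2.1), and fix $d\ge n(n-1)/2$.*

*(a) If $r\le1$, or $(m,s)=(4,1)$, then NULL$(n,t,s,d)$ is solvable in polynomial time.*

*(b) If $r\ge3$ is odd and $(m,s)\ne(4,1)$, or if $(n,t,s)$ is $(7,1,2)$ or $(8,2,2)$, then it is NP-complete.*

*(c) In every other case, the problem of deciding whether an integer polynomial in several variables has a rational zero is many-one reducible to it.*

The problem in (c) is Hilbert's tenth problem over the rationals. It is shown to be undecidable in the preprint OpenAI (2026); see also arXiv:2612.50279. It follows that NULL is undecidable in case (c). Our proofs do not otherwise use that result. The algorithms in (a) and (b) work for every fixed $d$.

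For $t\ge4$ the first cases are as follows, with U standing for undecidable.

| | $s=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| $m=2$ | P | P | | | | |
| $m=3$ | U | P | P | | | |
| $m=4$ | P | U | P | P | | |
| $m=5$ | U | NP-complete | U | P | P | |
| $m=6$ | NP-complete | U | NP-complete | U | P | P |

Let $V_{n,l}$ be the manifold of $n\times l$ matrices with orthonormal columns. Put $B=V_{n,t}$ and $E=V_{n,k}$, and let $p:E\to B$ keep the first $t$ columns. An input defines a map
$$Y=A(A^TA)^{-1/2}:X\to B .$$
By Gram–Schmidt, the answer is yes exactly when $Y$ lifts to $E$. This depends only on the homotopy class of $Y$.

The orthogonal complements of the columns form oriented, stably trivial vector bundles: $\xi$ of rank $m$ on $B$, and $\eta$ of rank $r$ on $E$. By fixing the leading columns to be $e_n,e_{n-1},\dots$, we regard $V_{r+l,l}$ as a subspace of $E$ for $l\le k$. In particular $F=V_{m,s}$ is the fibre of $p$ over the base point, and it contains $S^r=V_{r+1,1}$.

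Suppose $r\ge2$. Then $E$ and $F$ are $(r-1)$-connected. The group $\pi_r(F)$ is generated by $S^r$. It is $\mathbb Z$ if $r$ is even or $s=1$, and $\mathbb Z/2$ otherwise. Thus a map $S^r\to F$ is either *even* or *odd*.

We use the following standard facts. For the first see Steenrod and Epstein (1962) or James (1976), for the second Bousfield and Kan (1972), and for the third Adams (1960).

**Fact 1.** $E$ has a cell structure in which $P=RP^{n-1}/RP^{r-1}$ is a subcomplex with bottom cell $S^r$, and all other cells have dimension greater than $2r$. The first column maps $P$ to $S^{n-1}$ by collapsing all but the top cell. A basis of $H^*(E;\mathbb Z/2)$ is given by the square-free monomials in classes $x_r,\dots,x_{n-1}$. The class $x_i$ restricts to the generator $a_i$ of $H^i(P;\mathbb Z/2)$, and
$$Sq^lx_i=\binom il x_{i+l}\qquad(i+l<n).$$
The cohomology of $V_{n,l}$, for $l\le k$, embeds as the subalgebra generated by the $x_i$ with $i\ge n-l$.

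**Fact 2.** A map of simply connected spaces is an isomorphism on mod 2 homology if and only if the homotopy groups of its homotopy fibre are uniquely 2-divisible. We call such a map a *2-equivalence*.

**Fact 3.** For odd $N$, the Whitehead square $[\iota,\iota]$ in the finite group $\pi_{2N-1}(S^N)$ has order at most two. It vanishes only for $N=1,3,7$.

## 3. The rigidity of partial bases.

A map $f:E\to E$ with $pf=p$ is a continuous rule for replacing one partial null space basis by another. Such a rule can almost never forget the basis that it was given.

**Theorem 3.1.** *Let $r\ge2$. There is a continuous $f:E\to E$ with $pf=p$ whose restriction to $S^r$ is even if and only if either $t=1$ and $s<\rho(n)$, or $r=4$ and $n\in\{7,8\}$.*

In this section homology and cohomology have coefficients $\mathbb Z/2$. We need a familiar way of splitting idempotents; compare Adams and Kuhn (1989).

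**Lemma 3.2.** *Let $f$ be a self-map of a 3-connected finite complex $E$, with $f_*$ idempotent on homology. Then there are a 2-connected space $T$ and a map $T\to E$ that carries $H_*(T)$ isomorphically onto the image of $f_*$.*

**Proof.** Let $\hat E$ be the 2-completion of $E$. Let $\hat T$ be the homotopy inverse limit, and $U$ the mapping telescope, of the iterates of $f$ on $\hat E$.

Each $\pi_i(\hat E)$ is a finitely generated module over the 2-adic integers. By Fitting's lemma it splits as $I_i\oplus J_i$, with $f$ invertible on $I_i$ and topologically nilpotent on $J_i$. These groups are compact, so $\lim^1$ vanishes and $\pi_i(\hat T)=I_i$. Also $\pi_i(U)=I_i\oplus\operatorname{colim}J_i$. The last summand is uniquely 2-divisible, since $f$ is nilpotent on $J_i/2J_i$ and on the torsion of $J_i$. Hence the composite $\hat T\to\hat E\to U$ is a 2-equivalence.

The image of $H_*(\hat T)$ in $H_*(\hat E)=H_*(E)$ lies in the image of $f_*$, which maps isomorphically to $H_*(U)$. So $H_*(\hat T)$ maps isomorphically onto the image of $f_*$.

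Let $T$ be the homotopy pullback of $\hat T\to\hat E\leftarrow E$. The map $T\to\hat T$ has the same homotopy fibre as $E\to\hat E$. It is therefore a 2-equivalence, and $T$ is 2-connected. ∎

**Proof of Theorem 3.1.** In the listed cases, Theorem 2.1 gives a section of $E\to B$ or of $E\to V_{n,k-1}$. The projection followed by this section preserves $p$ and is constant on $S^r$.

Conversely, let $f$ be even on $S^r$, and let $h=f|_P$. Define $\epsilon_i\in\{0,1\}$ by $h^*x_i=\epsilon_ia_i$ for $r\le i<n$. Then $\epsilon_r=0$, and $\epsilon_i=1$ for $i\ge m$ because $pf=p$. Whenever the indices are in range, $Sq^1$ and $Sq^2$ give
$$\epsilon_i=\epsilon_{i+1}\quad(i\text{ odd}),\qquad \epsilon_i=\epsilon_{i+2}\quad(i\equiv2,3\bmod4).$$
If $i\equiv2\pmod4$ and $i<n-2$, it follows that $\epsilon_i=\epsilon_{i+2}=\epsilon_{i+1}$. If $i\equiv0\pmod4$ and $i>r$, it follows that $\epsilon_i=\epsilon_{i-1}=\epsilon_{i+1}$.

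So $\epsilon_i\ne\epsilon_{i+1}$ is possible only at $i=n-2\equiv2$ or at $i=r\equiv0\pmod4$. The sequence starts at 0 and ends at 1, so exactly one of these jumps occurs.

*Case 1: the jump is at $n-2$.* Then $n$ is even and $t=1$. The map $h$ is zero on reduced cohomology below degree $n-1$, while $ph:P\to S^{n-1}$ is nonzero in degree $n-1$.

We pass to a stable range by James's intrinsic join. Take a power of two $n'>n$ with $\rho(n')\ge k$, and a section $\varsigma:S^{n'-1}\to V_{n',k}$. Put $N=n+n'-1$ and $P'=RP^N/RP^{r+n'-1}$. By Fact 1, $P'$ is the $N$-skeleton of $V_{n+n',k}$. By James periodicity (James (1976)), the join $P*S^{n'-1}$ is homotopy equivalent to $P'$. Therefore
$$P*S^{n'-1}\to V_{n+n',k},\qquad (x,w,\phi)\mapsto\begin{bmatrix}\cos\phi\;h(x)\\ \sin\phi\;\varsigma(w)\end{bmatrix}$$
defines a cellular map $g:P'\to P'$. The displayed map factors through $h*1$, and its first column is $(ph)*1$. So $g$ is zero on reduced cohomology below degree $N$, and has odd degree on the top cell.

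Let $P''$ be the $(N-1)$-skeleton of $P'$, and let $\alpha\in\pi_{N-1}(P'')$ be the attaching map of the top cell. Since $N$ is odd, the covering $S^N\to RP^N$ has degree two on that cell. Thus $2\alpha=0$, and hence $g_*\alpha=\alpha$.

The telescope of $g|_{P''}$ is simply connected and has no reduced mod 2 homology. By Fact 2 its homotopy groups have no 2-torsion. So some iterate of $g$ kills $\alpha$, and therefore $\alpha=0$.

There is consequently a map $S^N\to P'$ of degree one on the top cell. By homotopy lifting, $V_{n+n',k}\to S^N$ has a section. Theorem 2.1 gives $s<\rho(n+n')=\rho(n)$.

*Case 2: the jump is at $r$.* If $k=2$, then $n$ is even and $t=s=1<\rho(n)$. So assume $k\ge3$. We have $n\le2r$, since otherwise $Sq^rx_r=x_{2r}$ would give $\epsilon_{2r}=\epsilon_r$. It now suffices to prove $r=4$, for then $7\le n\le8$.

By Fact 1, $f^*x_r=0$ and $f^*x_i=x_i$ for $i>r$. Thus $f^*$ is a projection onto the cohomology of $V_{n,k-1}$. Lemma 3.2 gives a map $T\to E$, which we make a fibration, such that $T\to V_{n,k-1}$ is a 2-equivalence. The fibre of this last map is 2-connected.

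Now put $N=r+3$, and let $W\subset T$ be the preimage of $V_{N,2}\subset V_{n,k-1}$. Then $W$ is simply connected. It carries a map $(y_1,y_2,z):W\to V_{N,3}$ for which $(y_1,y_2):W\to V_{N,2}$ is a 2-equivalence.

We adapt Eckmann's construction of a multiplication from a cross product. Write points of $S^N$ as $(\alpha,u)\in R\times R^N$. If $z$ is a unit vector orthogonal to $u$ and $v$, then
$$(\alpha,u)\cdot(\beta,v)=\Big(\alpha\beta-u^Tv,\ \ \alpha v+\beta u+\sqrt{\|u\|^2\|v\|^2-(u^Tv)^2}\;z\Big) \tag{3.1}$$
is a unit vector. On the set $L\subset S^N\times S^N$ where $u$ and $v$ are dependent, the formula does not involve $z$.

Let $C$ be the 3-ball $[0,\pi]\times\{(\beta,\beta_1,\beta_2)\in S^2:\beta_2\ge0\}$. The formulas
$$\alpha=\cos\phi,\qquad u=\sin\phi\;y_1,\qquad v=\beta_1y_1+\beta_2y_2$$
exhibit $S^N\times S^N$ as $L$ with $V_{N,2}\times C$ attached along $V_{N,2}\times\partial C$. Attach $W\times C$ instead, and call the result $Q$. By van Kampen's theorem, $\pi_1(Q)=\pi_1(L)=\pi_1(S^N\times S^N)=0$. By excision and the five lemma, $Q\to S^N\times S^N$ is a 2-equivalence.

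Formula (3.1) defines a map $Q\to S^N$ that is the identity on both axes of $S^N\vee S^N\subset L$. The Whitehead product of the axes in $\pi_{2N-1}(Q)$ vanishes in $S^N\times S^N$. By Fact 2 it is divisible by every power of two. So is its image $[\iota,\iota]\in\pi_{2N-1}(S^N)$. By Fact 3 this image is zero, and $N=7$. Hence $r=4$. ∎

## 4. The hard cases.

In this section $r\ge2$, and $(n,t,s)$ is not one of the cases listed in Theorem 3.1.

A *gadget* is a finite complex $X$ with a map $Y:X\to B$ and maps $g_1,\dots,g_q:S^r\to X$, called *ports*, such that each $Yg_i$ is constant at the base point. A lift of $Y$ assigns to each port a value $b_i\in\pi_r(F)$. The gadget *allows* the tuples that arise in this way.

Given a list of gadgets with ports labelled by variables, take one sphere $S^r$ for each variable. Join it by a cylinder to every port with that label, and send these spheres and cylinders to the base point. Since $F$ is simply connected, the resulting map lifts if and only if the variables can be given values that all the gadgets allow.

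Only finitely many types of gadget will occur. For each type, fix a triangulation of the gadget and its cylinders, with a standard triangulated collar at every free end. Fix also a rational piecewise linear approximation to $Y$ that is constant on the cylinders and satisfies the input condition. A list of gadgets then gives an input of NULL in polynomial time. All our gadgets have dimension at most $n(n-1)/2$.

Two gadgets are used in both reductions.

**ONE.** Take $X=E$, $Y=p$, and the port $S^r$. The identity lift gives the value 1. By Theorem 3.1, every allowed value is odd.

**SUM.** Take $X=S^r\vee S^r$ with $Y$ constant, and the ports $\iota_1$, $\iota_2$, $\iota_1+\iota_2$. This allows exactly the triples with $b_3=b_1+b_2$.

**Lemma 4.1.** *If $r$ is even, some gadget allows exactly the integers with $b_1b_2=b_3b_4$.*

**Proof.** Attach a $2r$-cell to a wedge of four $r$-spheres along $[\iota_1,\iota_2]-[\iota_3,\iota_4]$, and let $Y$ be constant. A tuple is allowed exactly when $(b_1b_2-b_3b_4)[\iota,\iota]=0$ in $\pi_{2r-1}(F)$. It remains to show that $[\iota,\iota]$ has infinite order there.

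If $a[\iota,\iota]=0$, there is a map $S^r\times S^r\to F$ with values $a$ and $1$ on the axes. The bundle $\eta$ restricts to the tangent bundle of $S^r$, so its Euler class $e$ has value $\pm2$ on $S^r$. Thus $e^2$ has value $\pm8a$ on $S^r\times S^r$. But $e^2$ is a Pontryagin class of a stably trivial bundle, so $a=0$. ∎

**Proof of Theorem 2.2(c).** The cases in (c) are those with $r\ge2$ even that are not listed in Theorem 3.1. Given an integer polynomial, let $G(a_0,\dots,a_q)$ be its homogenization. Consider the system
$$G(a_0,\dots,a_q)=0,\qquad a_0w=(u^2-13)(u^2-17)(u^2-221). \tag{4.1}$$
The sextic is a classical example of a polynomial that has no rational root but has a root modulo every positive integer. So if the given polynomial has a rational zero, then (4.1) has an integer solution. If it has none, then (4.1) has no rational solution, since the second equation forces $a_0\ne0$.

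Introduce variables for intermediate results, to rewrite (4.1) as equations $b_i+b_j=b_l$ and $b_ib_j=b_l$, with one variable $b_0$ equal to 1. Replace each product equation by $b_ib_j=b_0b_l$. Impose these homogeneous equations by SUM and Lemma 4.1, and attach ONE to $b_0$.

An integer solution of (4.1) gives a lift. Conversely, in any lift $b_0$ is odd and hence nonzero, and the ratios $b_i/b_0$ give a rational solution of (4.1). ∎

For odd $r$, Whitehead products carry only torsion information and may vanish. We use the following gadget instead.

**Lemma 4.2.** *If $r\ge3$ is odd and $(m,s)\ne(4,1)$, some gadget with two ports allows $(0,0)$, $(1,0)$ and $(0,1)$, but no pair of odd values.*

**Proof.** If $s=1$ and $r\ne3,7$, take $S^r\times S^r$ with $Y$ constant and the axes as ports. The claim follows from Fact 3.

For the other cases we use complex K-theory and the identities
$$\lambda^2(x+y)=\lambda^2x+xy+\lambda^2y,\qquad \lambda^2(xy)=x^2\lambda^2y+y^2\lambda^2x-2\lambda^2x\,\lambda^2y. \tag{4.2}$$
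Write $r=2a+1$. Since $E$ is 2-connected, $\eta$ has a unique spin structure. Let $\Delta$ be its complex spinor bundle, and put $\tau=\Delta-2^a\in\tilde K(E)$.

The representation $\Lambda^2\Delta$ factors through $SO(r)$, so it is a polynomial in the exterior powers of $\eta\otimes\mathbb C$. As $\eta$ is stably trivial, $\Lambda^2\Delta$ is an integer in $K(E)$. By (4.2),
$$\lambda^2\tau=-2^a\tau. \tag{4.3}$$

Let $M=S^r\cup_2e^{r+1}\subset V_{r+2,2}$ be the $(r+1)$-skeleton of $E$. On $V_{r+2,2}$, the bundle $\eta\oplus R$ is the pullback of the tangent bundle of $S^{r+1}$. So $\Delta$ is the pullback of a half-spinor bundle, whose reduced class generates $\tilde K(S^{r+1})$ (Atiyah, Bott and Shapiro (1964)). The projection $M\to S^{r+1}$ collapses the bottom cell. Therefore
$$K^0(M)=\mathbb Z\oplus(\mathbb Z/2)\tau,\qquad \tau^2=0,\qquad K^1(M)=0. \tag{4.4}$$

*The case $s\ge2$.* Here $M$ is the $(r+1)$-skeleton of $F$. Take $X=M\times M$ with $Y$ constant, and the bottom spheres of the axes as ports. The constant map and the two projections give the required values.

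Suppose $u:M\times M\to F$ is odd on both ports. On each axis, $u$ deforms to a self-map of $M$ that is an isomorphism on integral homology, and so is a homotopy equivalence. By (4.4) and the Künneth theorem, $\tilde K^0(M\times M)$ is the vector space over $\mathbb Z/2$ with basis $\tau_1,\tau_2,\tau_1\tau_2$. Hence
$$u^*\tau=\tau_1+\tau_2+\epsilon\tau_1\tau_2,\qquad \epsilon\in\{0,1\}.$$
Since $a\ge1$, equation (4.3) gives $\lambda^2\tau_1=\lambda^2\tau_2=\lambda^2(u^*\tau)=0$. But (4.2) gives $\lambda^2(u^*\tau)=\tau_1\tau_2\ne0$, a contradiction.

*The case $s=1$, $r=7$.* Now $F=S^7$ has a multiplication, and we use a nonconstant $Y$. Over $M$ we have $p^*\xi=\eta\oplus R$. Call this bundle $\zeta$. Let $\Sigma$ be its unit sphere bundle, and $z$ the section given by the summand $R$.

Take the fibre product $X=\Sigma\times_M\Sigma$, which has dimension 22, and let $Y$ be the projection to $M$ followed by $p$. The ports are the axes of the fibre over the base point. Lifts of $Y$ are fibrewise maps $\Sigma\times_M\Sigma\to\Sigma$. The section $z$ and the two projections give the required values.

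Suppose some lift has odd values $b_1,b_2$. We derive a contradiction by a fibrewise form of the argument of Adams and Atiyah (1966). (Fibrewise multiplications on sphere bundles are studied by Cook and Crabb (1993).)

The fibrewise Hopf construction maps the unit sphere bundle of $\zeta\oplus\zeta$ to the fibrewise one-point compactification $S^\zeta$. Attach the disc bundle of $\zeta\oplus\zeta$ by this map. The result is a space $C$ over $M$, containing $M$ as the section at infinity.

The spin Thom class $U$ of an 8-dimensional bundle satisfies
$$U^2=(\Delta^+-\Delta^-)U,\qquad \psi^2U=(\Delta^++\Delta^-)U,\qquad \psi^3U=\prod_{i=1}^4(z_i+1+z_i^{-1})\,U,$$
where $z_i^{\pm1}$ are the weights of the vector representation. These identities hold over the torsion-free representation ring of $Spin(8)$, so they imply $\lambda^2U=-\Delta^-U$. For $\zeta$, both half-spinor bundles equal $\Delta=8+\tau$. The product is a polynomial in the exterior powers of $\zeta\otimes\mathbb C$, so it equals 81. Thus
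$$U^2=0,\qquad\lambda^2U=-\Delta U,\qquad\psi^3U=81U .$$

By (4.4) and the Thom isomorphism, $K(C,M)$ is a free $K(M)$-module on a lift $y$ of $U$ and the image $y'$ of the Thom class $U\times U$. By (4.2),
$$y'^2=0,\qquad \lambda^2y'=-2\Delta^2y'=-128y',\qquad \psi^3y'=6561y'.$$
Also $yy'=0$. Indeed, the zero section of the attached disc bundle is homotopic to each of the sections $(z,0)$ and $(0,z)$, and the Hopf construction sends one of these to infinity. So $y$ vanishes on the disc bundle.

Now write
$$y^2=hy',\qquad \lambda^2y=-\Delta y+by',\qquad \psi^3y=81y+cy',$$
where $h,b,c\in K(M)$ have ranks $h_0,b_0,c_0$. The number $h_0=\pm b_1b_2$ is the Hopf invariant on a fibre, and so is odd. The operation $\psi^3$ is the identity on $K(M)$. Comparing coefficients of $y'$ in $\psi^3\lambda^2y=\lambda^2\psi^3y$ gives
$$6561\,b-(8+\tau)c=81\,b+3240\,h-128\,c_0 .$$
The coefficient of $\tau$ shows that $c_0$ is even. Taking ranks gives $c_0=27(h_0-2b_0)$, which is odd. This is a contradiction. ∎

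**Proof of hardness in Theorem 2.2(b).** For odd $r$ we reduce from graph 3-colouring. Attach ONE to $b_0$. For each vertex $v$, impose $b_{v1}+b_{v2}+b_{v3}=b_0$ with two copies of SUM. For each edge $vw$ and colour $i$, attach the gadget of Lemma 4.2 to $b_{vi}$ and $b_{wi}$.

A proper colouring gives allowed values in $\{0,1\}$. Conversely, in any lift $b_0$ is odd, so each vertex $v$ has a colour $i$ with $b_{vi}$ odd. Choosing one such colour at each vertex gives a proper colouring.

Finally, Theorem 2.1 gives sections of $V_{7,3}\to V_{7,2}$ and $V_{8,4}\to V_{8,3}$. So the problems for $(7,1,2)$ and $(8,2,2)$ have the same answers as those for $(7,1,1)$ and $(8,2,1)$, where $r=5$. ∎

In optimization, $A$ is a matrix of gradients and the domain lies in $R^n$. For large $n$ this does not remove the undecidability.

**Theorem 4.3.** *Fix $m$ and $s\ge1$ with $m-s\ge2$ even. For every sufficiently large fixed $n$, Hilbert's tenth problem over the rationals reduces to the following problem. Given a polynomial map $c:R^n\to R^{n-m}$ with rational coefficients, and a compact rational polyhedron $D\subset R^n$ on which $\nabla c$ has full rank, decide whether $\nabla c(x)^T$ has $s$ independent continuous null vectors on $D$.*

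**Proof.** Put $n_0=m+4$ and $d=n_0(n_0-1)/2$. The size $(n_0,4,s)$ falls under Theorem 2.2(c). Let $n\ge n_0+2d+1$.

Given an input $(X,A)$ of NULL$(n_0,4,s,d)$, embed $X$ in $R^{n-n_0}$ by placing its vertices on the moment curve. Find a rational polynomial matrix $\tilde A$ with $\|\tilde A(x)-A(x)\|<\sigma_t(A(x))$ on $X$. One exists by the Weierstrass theorem, and it can be found by enumeration, using Tarski's procedure to test the inequality. It is homotopic to $A$ through full rank functions.

Put $c(x,y)=(x,\tilde A(x)^Ty)$ for $y\in R^{n_0}$, and $D=X\times\{0\}$. On $D$ we have $\nabla c=\operatorname{diag}(I,\tilde A(x))$, so the two problems have the same answer. ∎

## 5. Algorithms for the remaining cases.

Fix $n,t,s,d$ and a triangulation of $B$. The derivative of the polar factor at $A$ is bounded by a constant times $1/\sigma_t(A)$. By the input condition, $Y$ therefore has a bounded Lipschitz constant on each simplex. After a fixed number of barycentric subdivisions, we obtain a simplicial approximation by evaluating $Y$ to fixed accuracy at the vertices. This takes polynomial time, so we assume that $Y$ is simplicial, with vertices ordered compatibly.

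We use simplicial sets and normalized cochains, as in May (1967). Let $\kappa$ be a cocycle of degree $j+1$ on $T$ with coefficients in an abelian group $\pi$. Write $T[\kappa]$ for the simplicial set whose maps from $X$ are the pairs
$$z:X\to T,\qquad c\in C^j(X;\pi),\qquad\text{with }\ \delta c=z^*\kappa .$$
The projection $T[\kappa]\to T$ is the principal Kan fibration with fibre $K(\pi,j)$. We use the same notation for a finite list of cocycles.

If $\pi$ is finite, we call this projection a *finite step*. Finite steps preserve the property of having finitely many simplices in each dimension. A map from $X$ into a fixed simplicial set with that property takes a bounded number of bits per simplex of $X$.

The next lemma confines all unbounded integers to a linear system. It is a form of the periodicity exploited by Vokřínek (2017) and Manin (2023).

**Lemma 5.1.** *Let $C$ be a simply connected finite complex. Let $\kappa$ be a finite list of integer cocycles on $C$ of degrees at least 3, and $\kappa_N$ its reduction mod $N$. Let $T\to C[\kappa]$ be a map whose homotopy fibre is simply connected with finite homotopy groups. Then there are an integer $N$ and a finite tower of finite steps $T_N\to C[\kappa_N]$ such that the given map factors, up to homotopy, through a $(d+1)$-connected map*
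$$T\to T_N\times_{C[\kappa_N]}C[\kappa].$$

**Proof.** Since $T$ is simply connected, the Moore–Postnikov tower of $T\to C[\kappa]$ consists of finite steps. It suffices to show by induction that each stage $T^i$ is the pullback of a tower $T^i_N\to C[\kappa_N]$ for some $N$.

Suppose this holds for $N_0$. By pullback it holds for all multiples $N$ of $N_0$. The fibre of $T^i\to T^i_N$ is a product $K$ of spaces $K(\mathbb Z,j)$. When $N$ is replaced by $qN$, the induced map of fibres is multiplication by $q$.

For a prime $q$, this map is nilpotent on each reduced mod $q$ cohomology group of $K$. This is because these groups are finite and the telescope, a product of spaces $K(\mathbb Z[1/q],j)$, is acyclic mod $q$. So for any finite coefficient group $\pi$, the reduced cohomology of the fibres has direct limit zero. The direct limit of the Serre spectral sequences now gives
$$\operatorname{colim}_N H^*(T^i_N;\pi)\cong H^*(T^i;\pi).$$
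The next $k$-invariant therefore comes from some $T_N^i$. A cocycle representing it defines $T_N^{i+1}$. ∎

**Proof of membership in NP in Theorem 2.2(b).** We may assume that $r\ge3$ is odd. On $BSO(m)$, take the Pontryagin classes $p_i$ with $r<2i<m$, together with the Euler class if $m$ is even. These vanish on $BSO(r)$, so $BSO(r)$ maps to the principal fibration over $BSO(m)$ that kills them.

This map is a rational equivalence, since on both sides the rational homotopy is dual to the classes $p_i$ with $2i<r$. Its homotopy fibre thus has finite homotopy groups. That fibre is also the homotopy fibre of a map from $F$ to a 2-connected space, so it is simply connected. Pulling back along the classifying map of $\xi$ gives a map $E\to B[\kappa]$ to which Lemma 5.1 applies.

Since $\dim X\le d$, the map $Y$ lifts to $E$ exactly when both of the following exist:

1. a simplicial lift $X\to T_N$ of $Y$, with cochains $\bar c$ as its component in $B[\kappa_N]$;
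2. integer cochains $c$ with $\delta c=Y^*\kappa$ and $c\equiv\bar c\pmod N$.

No further subdivision is needed, because the maps in the tower are Kan fibrations. The first item is a certificate of linear size. Given it, the second is a system of linear Diophantine equations, solvable in polynomial time (Kannan and Bachem (1979)). ∎

In case (a) the certificates carry a group structure, and one can be found without guessing.

**Proof of Theorem 2.2(a).** If $r\le1$, the answer is yes exactly when the oriented bundle $Y^*\xi$ is trivial. If $(m,s)=(4,1)$, then $B$ is 3-connected, so $\xi$ has structure group $Spin(4)=Sp(1)\times Sp(1)$. Thus $\xi=\operatorname{Hom}_{\mathbb H}(L_1,L_2)$ for two quaternionic line bundles, and a nowhere zero section of $Y^*\xi$ is an isomorphism $Y^*L_1\cong Y^*L_2$.

In either case we must decide whether two fixed maps $B\to BG$ become homotopic after composition with $Y$, where $G$ is $SO(m)$ or $Sp(1)$.

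Characteristic classes give a rational equivalence $BG\to K=\prod K(\mathbb Z,j)$ with simply connected homotopy fibre. By Lemma 5.1, with $C$ a point, we may replace $BG$ by the Kan complex $T_N\times_{K_N}K$, where $K_N=\prod K(\mathbb Z/N,j)$. Represent the two fixed maps simplicially. Let $u$ and $v$ be their composites with $Y$; we use the same letters for their projections.

The complex $T_N$ is the top of a tower of finite steps
$$\text{point}=T^0\leftarrow T^1\leftarrow\dots\leftarrow T^l=T_N .$$
Put $\Pi_i=\pi_1(\operatorname{Map}(X,T^i),v)$. Suppose the next step has fibre $K(\pi,j)$. A homotopy $g$ in $T^i$ whose ends are among $u,v$ has an obstruction
$$o(g)\in H^{j+1}(X\times I,X\times\partial I;\pi)\cong H^j(X;\pi)$$
to lifting with the prescribed ends. This obstruction is additive under concatenation. There is an exact sequence
$$H^{j-1}(X;\pi)\to\Pi_{i+1}\to\Pi_i\xrightarrow{\ o\ }H^j(X;\pi). \tag{5.1}$$
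The first map is the boundary map from a second homotopy group, so its image is central. Hence $\Pi_i$ is nilpotent of class at most $i$.

The following algorithm maintains a homotopy $h$ from $u$ to $v$ in $T^i$, and loops $\gamma_1,\dots,\gamma_q$ that generate $\Pi_i$. It follows the scheme of Filakovský and Vokřínek (2020), but all stored homotopies lie in a finite model.

**Algorithm 1.**

1. Set $i=0$, let $h$ be constant, and let the list of loops be empty.
2. If $i=l$, go to step 6. Otherwise let $e$ be the exponent of the next group $\pi$.
3. Solve $o(h)+\sum e_a\,o(\gamma_a)=0$ with $0\le e_a<e$. If there is no solution, answer no. Otherwise replace $h$ by $h\gamma_1^{e_1}\cdots\gamma_q^{e_q}$.
4. Form a new list consisting of the powers $\gamma_a^e$, the left-normed commutators of the $\gamma_a$ of weights $2,\dots,i$, and the products $\gamma_1^{e_1}\cdots\gamma_q^{e_q}$, where $(e_a)$ runs through generators of the solutions mod $e$ of $\sum e_a\,o(\gamma_a)=0$.
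5. Lift $h$ and these loops to $T^{i+1}$. Add the loops that come from generators of $H^{j-1}(X;\pi)$. Increase $i$ and go to step 2.
6. For $g=h,\gamma_1,\dots,\gamma_q$, lift the $K_N$-component of $g$ to integer cochains $\tilde c$ on $X\times I$ with the prescribed ends. Let $o(g)$ be the relative integral cohomology class of $\delta\tilde c/N$. Answer yes if and only if $o(h)+\sum e_a\,o(\gamma_a)=0$ has an integer solution.

The commutators in step 4 generate the commutator subgroup of $\Pi_i$, by nilpotence. So the new list generates the kernel of $o$, and by (5.1) step 5 produces generators of $\Pi_{i+1}$. The class in step 6 is additive, and it vanishes exactly when $g$ lifts to $T_N\times_{K_N}K$ with the prescribed ends. Every homotopy from $u$ to $v$ is equivalent to $h$ followed by a loop, so the algorithm is correct.

Every stored homotopy has size linear in that of $X$. Concatenation and inversion are performed by filling horns, with a bounded search over each simplex of $X$. The other operations are linear algebra over $\mathbb Z$ or a fixed finite abelian group. Each pass takes time, and produces a list of length, polynomial in the size of $X$ and the length of the previous list. The number of passes is fixed, so the total time is polynomial. ∎

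This completes the proof of Theorem 2.2. The algorithms use finite tables, depending on $n$ and $d$, whose existence is proved in Lemma 5.1 but whose size we have not estimated. We have also not determined the least $d$ at which each hard case becomes hard.
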